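# A Short Convergence Proof for Delay-agnostic Asynchronous Coordinate Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main convergence theorem for the delay-agnostic asynchronous coordinate update algorithm (DEGAS) of Wu, Liu, Magnússon and Johansson. One induction compares the mean squared error with a convex function. An exponential then gives their linear rate for pseudo-contractive operators, and a straight line gives their $O(1/k)$ rate for averaged operators, with a smaller constant. The second rate concerns the squared residual. The original proof has this square but the original statement omits it, and we show by a planar example that the statement is false without it.

## 1. Introduction

A common way to compute a fixed point of an operator $\mathrm T:\mathbb R^d\to\mathbb R^d$ is to iterate
$$\mathbf x(k+1)=\mathrm T(\mathbf x(k)).\tag{1}$$
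When $d$ is large, one can divide $\mathbf x$ into $m$ blocks and refresh one block at a time. When several processors do this without waiting for each other, each refreshed block is computed from an outdated iterate.

Wu et al. (2023) introduced such a method, DEGAS, whose parameters do not involve the delays. Their main result (Theorem 1) treats delays bounded by $\bar\tau$. It gives a sublinear rate for averaged operators and an explicit linear rate for pseudo-contractive ones. This paper derives both rates from one elementary lemma.

### 1.1 Related work

Analyses of asynchronous methods often lead to the inequality
$$V(k+1)\le pV(k)+q\max_{\max(0,k-\bar\tau)\le \ell\le k}V(\ell),\qquad p+q<1,\tag{2}$$
which is of discrete Halanay type (Liz et al., 2003). Feyzmahdavian et al. (2014) showed that it implies linear convergence with factor $(p+q)^{1/(1+\bar\tau)}$. Feyzmahdavian & Johansson (2021, Lemma 3.3) compare $V$ with a general non-increasing function, and we borrow this idea from them. However, their comparison treats the fresh term $pV(k)$ as if it were delayed, so it still loses the full factor $1+\bar\tau$.

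Wu et al. (2023) reduced this factor to $1+(1-p)\bar\tau$. Their proof of the DEGAS theorem is the only earlier one we know. After a one-step identity, which we also use, it splits into two separate arguments.

- For averaged operators, they cut time into windows of length $\bar\tau+1$ and select the largest error in each. They compare consecutive windows by induction and telescope along the selected indices.
- For pseudo-contractive operators, they use a second induction to reduce (2) to a characteristic inequality (their Lemma 9). They verify it by rewriting the exponents, applying Bernoulli's inequality, and determining the sign of an auxiliary quadratic.

For the undelayed iteration (1) with an averaged operator, the exponent $1/2$ in the decay of the unsquared residual is known to be optimal. Davis & Yin (2014) give examples in Hilbert space, and Gu & Yang (2019) give a planar rotation that depends on the number of iterations. Our counterexample builds on such slow rotations, placing infinitely many of them in a single planar operator.

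### 1.2 Contribution

Our main observation is that a convex, non-increasing solution of the undelayed recursion also bounds the delayed recursion, once time is stretched by $1+(1-p)\bar\tau$. The results are as follows.

i) Both parts of the theorem follow by substituting a function into this one lemma. The windows, the selected subsequence and the characteristic inequality are no longer needed. The proof, in Appendix A, uses no result from the literature.

ii) The linear rate is recovered exactly. In the sublinear rate, the factor $m(\bar\tau+1)$ given by the original proof improves to $m+\bar\tau$.

iii) The first claim of the original theorem is printed without a square on the residual. We prove the squared claim, which is what the original proof establishes, and we disprove the unsquared one. The counterexample plays no part in the convergence proof.

### Notation and Preliminaries

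We write $\mathbb N_0=\{0,1,2,\ldots\}$ and $[m]=\{1,\ldots,m\}$. The norm $\|\cdot\|$ is Euclidean, $\operatorname{Id}$ is the identity, and $\operatorname{Fix}\mathrm T=\{\mathbf x:\mathrm T(\mathbf x)=\mathbf x\}$. Vectors and operators are split into blocks as $\mathbf x=(x_1,\ldots,x_m)$ and $\mathrm T=(\mathrm T_1,\ldots,\mathrm T_m)$. Non-expansive means $1$-Lipschitz.

## 2. Algorithm and main result

This section recalls DEGAS, states the theorem, and compares it with the original formulation.

### 2.1 Algorithm

In DEGAS, a worker reads the master's iterate and evaluates one randomly chosen block of $\mathrm T$ there. The master overwrites that block when the result arrives. If $k$ counts the master's updates, then
$$x_j(k+1)=\begin{cases}\mathrm T_j(\mathbf x(k-\tau(k))),& j=i(k),\\ x_j(k),& j\ne i(k).\end{cases}\tag{3}$$
The starting point $\mathbf x(0)$ is given, the delay $\tau(k)$ is an integer in $[0,k]$, and the indices $i(0),i(1),\ldots$ are independent and uniform on $[m]$.

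### 2.2 Convergence analysis

The assumptions and operator classes are those of Wu et al. (2023).

**Assumption 1.** The sequence $\{i(k)\}$ is independent of the sequence $\{\tau(k)\}$.

**Assumption 2 (Partial asynchrony).** There is $\bar\tau\in\mathbb N_0$ such that no delay exceeds $\bar\tau$.

**Definition 1 (Averaged operator).** For $\alpha\in(0,1)$, we call $\mathrm T$ *$\alpha$-averaged* if $\mathrm T=(1-\alpha)\operatorname{Id}+\alpha R$ with $R$ non-expansive.

**Definition 2 (Pseudo-contractive operator).** For $c\in(0,1)$, we call $\mathrm T$ *pseudo-contractive with modulus $c$* if it has a fixed point and $\|\mathrm T(\mathbf x)-\mathbf x^\star\|\le c\|\mathbf x-\mathbf x^\star\|$ whenever $\mathbf x\in\mathbb R^d$ and $\mathbf x^\star\in\operatorname{Fix}\mathrm T$.

As in the original theorem, $\mathbb E$ averages over the block selections, with the delay sequence held fixed.

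**Theorem 1.** *Suppose that Assumptions 1–2 hold, $\{\mathbf x(k)\}$ follows (3), and $\mathbf x^\star\in\operatorname{Fix}\mathrm T$. If $\mathrm T$ is $\alpha$-averaged, then for every $k\in\mathbb N_0$,*
$$\min_{0\le t\le k}\mathbb E\big[\|(\operatorname{Id}-\mathrm T)(\mathbf x(t))\|^2\big]\le\frac{\alpha}{1-\alpha}\cdot\frac{m+\bar\tau}{k+1}\,\|\mathbf x(0)-\mathbf x^\star\|^2.\tag{4}$$
*If $\mathrm T$ is pseudo-contractive with modulus $c$, then for every $k\in\mathbb N_0$,*
$$\mathbb E\big[\|\mathbf x(k)-\mathbf x^\star\|^2\big]\le\rho_a^k\,\|\mathbf x(0)-\mathbf x^\star\|^2,\qquad \rho_a=\Big(1-\frac{1-c^2}{m}\Big)^{\frac1{1+\bar\tau/m}}.\tag{5}$$

*Proof.* See Appendix A. ∎

**Remark 1 (Comparison with the original bounds).** The bound (5) is exactly that of Wu et al. (2023). For $k>2(\bar\tau+1)$, their Appendix A.1 yields (4) with
$$\frac{m(\bar\tau+1)}{k-2(\bar\tau+1)}\quad\text{in place of}\quad\frac{m+\bar\tau}{k+1}.$$
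By (4), delays cost at most a factor $1+\bar\tau/m$ in the bound for averaged operators, just as they do for pseudo-contractive ones.

#### 2.2.1 Necessity of the square

Display (9) of Wu et al. (2023) reads $\min_{t\le k}\mathbb E[\|(\operatorname{Id}-\mathrm T)(\mathbf x(t))\|]=O(1/k)$. This appears to be a misprint, since their proof bounds the squared norm. For the unsquared norm, (4) and Jensen's inequality give $O(1/\sqrt k)$.

The exponent $1/2$ cannot be increased, even if the hidden constant may depend on $\mathrm T$ and $\mathbf x(0)$. This already holds for $m=1$ and $\bar\tau=0$, where DEGAS reduces to (1).

**Proposition 1.** *There are a $\frac12$-averaged operator $\mathrm T:\mathbb R^2\to\mathbb R^2$ with $\mathrm T(0)=0$ and a sequence satisfying (1) such that, for every $\gamma>1/2$,*
$$\limsup_{k\to\infty}\;k^\gamma\min_{0\le t\le k}\|(\operatorname{Id}-\mathrm T)(\mathbf x(t))\|=+\infty.$$

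*Proof.* See Appendix B. ∎

## 3. Conclusion

The two bounded-delay rates of DEGAS follow from one comparison with a convex function, applied to a straight line and to an exponential. This replaces two separate arguments by a single induction, keeps the linear rate unchanged, and improves the constant in the sublinear rate.

## A. Proof of Theorem 1

**Lemma 2.** *Let $p\in[0,1]$, $q,w\ge0$, $K\in\mathbb N_0$ and $L=1+(1-p)\bar\tau$. Suppose that a real sequence $\{V(k)\}$ satisfies*
$$V(k+1)\le pV(k)+qV(k-\tau(k))-w,\qquad 0\le k\le K,\tag{6}$$
*with integers $0\le\tau(k)\le\min(k,\bar\tau)$. Let $B:[0,\infty)\to\mathbb R$ be convex and non-increasing, with $B(0)=V(0)$ and*
$$B(s+L)=(p+q)B(s)-w,\qquad s\ge0.\tag{7}$$
*Then $V(k)\le B(k)$ for $0\le k\le K+1$.*

*Proof.* The claim holds at $0$. Assume it holds at $0,\ldots,k$, where $k\le K$, and put $t=k-\tau(k)$. Since $k-t\le\bar\tau$,
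$$t+L\ \ge\ p(t+1)+(1-p)(k+1).\tag{8}$$
Therefore
$$\begin{aligned}
V(k+1)&\le pB(k)+qB(t)-w&&\text{by (6) and induction}\\
&=pB(k)-pB(t)+B(t+L)&&\text{by (7)}\\
&\le pB(k)-pB(t)+pB(t+1)+(1-p)B(k+1)&&\text{by (8), monotonicity and convexity}\\
&\le B(k+1).
\end{aligned}$$
The last step uses $B(t+1)-B(t)\le B(k+1)-B(k)$, which holds because $B$ is convex and $t\le k$. ∎

Now let $V(k)=\mathbb E[\|\mathbf x(k)-\mathbf x^\star\|^2]$ and $p=1-1/m$, so that $L=1+\bar\tau/m$. With the delays fixed, $\mathbf x(0),\ldots,\mathbf x(k)$ are functions of $i(0),\ldots,i(k-1)$. By Assumption 1, $i(k)$ is therefore uniform and independent of these iterates. Each block in (3) is kept with probability $p$ and overwritten with probability $1/m$. Summing over the blocks gives the one-step identity of Wu et al. (2023):
$$V(k+1)=pV(k)+\frac1m\,\mathbb E\big[\|\mathrm T(\mathbf x(k-\tau(k)))-\mathbf x^\star\|^2\big].\tag{9}$$

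### A.1 Proof for averaged $\mathrm T$

We have $R(\mathbf x^\star)=\mathbf x^\star$ and $\operatorname{Id}-\mathrm T=\alpha(\operatorname{Id}-R)$. Expanding the square gives the standard estimate (cf. Bauschke & Combettes, 2011, Proposition 4.25)
$$\begin{aligned}
\|\mathrm T(\mathbf x)-\mathbf x^\star\|^2&=(1-\alpha)\|\mathbf x-\mathbf x^\star\|^2+\alpha\|R(\mathbf x)-\mathbf x^\star\|^2-\alpha(1-\alpha)\|\mathbf x-R(\mathbf x)\|^2\\
&\le\|\mathbf x-\mathbf x^\star\|^2-\frac{1-\alpha}{\alpha}\|(\operatorname{Id}-\mathrm T)(\mathbf x)\|^2.
\end{aligned}$$
Fix $K\in\mathbb N_0$. Inserting this estimate in (9) gives (6) with
$$q=\frac1m,\qquad w=\frac{1-\alpha}{\alpha m}\min_{0\le t\le K}\mathbb E\big[\|(\operatorname{Id}-\mathrm T)(\mathbf x(t))\|^2\big].$$
Since $p+q=1$, Lemma 2 applies to the straight line $B(s)=V(0)-ws/L$. Hence
$$0\le V(K+1)\le V(0)-\frac{w(K+1)}{L}.$$
As $mL=m+\bar\tau$, this is (4) at $k=K$. ∎

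### A.2 Proof for pseudo-contractive $\mathrm T$

By (9), the inequality (6) holds for every $K$ with $q=c^2/m$ and $w=0$. Since $\rho_a^L=p+q\in(0,1)$, Lemma 2 applies to the exponential $B(s)=\rho_a^sV(0)$. Its conclusion is (5). ∎

## B. Proof of Proposition 1

Identify $\mathbb R^2$ with $\mathbb C$. Define radii and angles by
$$r_1=\tfrac14,\qquad\theta_n=r_n^{\,n},\qquad r_{n+1}=\theta_n^2r_n\qquad(n\ge1),$$
so that $\theta_n\le1/4$ and $r_{n+1}\le r_n/16$.

For $r\ge0$, let $g(r)=\inf_n|r-r_n|$. This function is $1$-Lipschitz, with $g(0)=0$ and $0\le g(r)<r$ for $r>0$. Let $\theta(r)=\theta_n$ on $(r_{n+1},r_n]$, and let $\theta(r)=0$ if $r=0$ or $r>r_1$. Define
$$R(re^{\mathrm i\varphi})=g(r)e^{\mathrm i(\varphi+\theta(r))},\qquad \mathrm T=\tfrac12(\operatorname{Id}+R),\qquad z_0=1,\qquad z_{k+1}=\mathrm T(z_k).$$
Then $\mathrm T(0)=0$. We check that $R$ is non-expansive, that the orbit tends to $0$, and that it does so slowly.

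**Step 1.** Let $z=re^{\mathrm i\varphi}$ and $z'=r'e^{\mathrm i\varphi'}$ with $r\le r'$. If $\theta(r)=\theta(r')$, then
$$\begin{aligned}|R(z)-R(z')|^2&=(g(r)-g(r'))^2+2g(r)g(r')(1-\cos(\varphi-\varphi'))\\&\le(r-r')^2+2rr'(1-\cos(\varphi-\varphi'))=|z-z'|^2.\end{aligned}$$
Otherwise some $r_n$ lies in $[r,r']$, and
$$|R(z)-R(z')|\le g(r)+g(r')\le(r_n-r)+(r'-r_n)\le|z-z'|.$$
Thus $R$ is non-expansive and $\mathrm T$ is $\frac12$-averaged.

**Step 2.** For $|z|=r>0$ we have $|\mathrm T(z)|=\frac12|r+g(r)e^{\mathrm i\theta(r)}|$, and so
$$\frac r2\le\frac{r+g(r)\cos\theta(r)}2\le|\mathrm T(z)|\le\frac{r+g(r)}2<r.\tag{10}$$
Hence $|z_k|$ is positive and decreases to a limit $\ell$. By continuity of $g$, this limit satisfies $\ell\le g(\ell)$, which forces $\ell=0$.

**Step 3.** If $|z|=r\in[r_n/8,r_n/2]$, then $\theta(r)=\theta_n$ and $g(r)=r-r_{n+1}\ge r_n/16$. Using (10), $1-\cos\theta_n\le\theta_n^2/2$ and $\sin\theta_n\ge\theta_n/2$, we obtain
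$$|z|-|\mathrm T(z)|\le\frac{r_{n+1}+g(r)(1-\cos\theta_n)}2\le\theta_n^2r_n,\tag{11}$$
$$|z-\mathrm T(z)|=\frac{|r-g(r)e^{\mathrm i\theta_n}|}{2}\ge\frac{g(r)\sin\theta_n}2\ge\frac{\theta_nr_n}{64}.\tag{12}$$

Let $j\ge1$ be the first index with $|z_j|\le r_n/2$. By (10), $|z_j|>r_n/4$. Let $k_n\ge j$ be the last index with $|z_{k_n}|\ge r_n/8$. Summing (11) over $z_j,\ldots,z_{k_n}$ gives
$$\frac{r_n}{8}<|z_j|-|z_{k_n+1}|\le k_n\theta_n^2r_n,$$
so $k_n>1/(8\theta_n^2)$. In particular $k_n\to\infty$.

Because $\mathrm T$ is non-expansive, the residuals $|z_k-z_{k+1}|$ are non-increasing in $k$. Applying (12) at $z_{k_n}$ therefore gives
$$k_n^\gamma\min_{0\le t\le k_n}|z_t-\mathrm T(z_t)|\ \ge\ \frac{\theta_n^{1-2\gamma}r_n}{64\cdot8^\gamma}=\frac{r_n^{\,1-n(2\gamma-1)}}{64\cdot8^\gamma}.$$
For every $\gamma>1/2$, the right-hand side tends to $+\infty$ as $n\to\infty$. ∎
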